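\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\diff}{\,\mathrm{d}}

\title{Just-in-time production in the ribosome flow model:\\ an asymptotically exact convex approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A synthesis system produces \emph{just in time} if it schedules its work according to the changing value of its product and the changing prices of its resources. We study this periodic control problem for the $n$-site ribosome flow model, with all $n+1$ rates controlled independently under weighted budget inequalities. When the amplitudes of the rates are unrestricted, we show that the optimal output per period equals the value $\Lambda$ of an explicit linear program (minimized over multipliers if there are several budgets), up to an error $O(\Lambda^{2/3}\log^{1/3}\Lambda)$ for $\Lambda\ge2$. The constant depends only on a Lipschitz bound for the logarithms of the weights over a cycle, and not on $n$ or on how prices differ between sites. When the rates have a common upper bound, the period is proportional to $n$, and prices and budgets vary continuously along the chain, the optimal average output converges to the value of an explicit convex program. Finally, we consider unrestricted amplitudes, a single sufficiently large budget proportional to $n$, and a sinusoidal price and demand that are neither in phase nor in antiphase. Nearly optimal controls must then \emph{burst}: the sites in the last quarter of the chain undergo, on average, of order $(n/\log n)^{1/3}$ large oscillations per period. Thus, an objective with one peak can force oscillations much faster than itself.
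\end{abstract}

\section{Introduction}

The value of a protein to a cell, and the cost of making it, change over the day and over the cell cycle. Enzymes of amino-acid biosynthesis are expressed in the order in which they are needed~\cite{zaslaver}, and the codon usage of cell-cycle regulated genes has been linked to a periodic supply of tRNA~\cite{frenkel}. Such observations suggest a scheduling problem: given periodic prices and a periodic demand, when and where should the translation machinery spend its resources? We first recall the model, and then describe what is known about this problem and what is added here.

\subsection{Motivation: The transcript as a store}

The \emph{Ribosome Flow Model} (RFM)~\cite{reuveni} describes the occupancies $x_1,\dots,x_n\in[0,1]$ of $n$ sites along an mRNA molecule:
\begin{equation}\label{rfm}
\dot x_i=f_{i-1}-f_i,\qquad f_i=u_i(t)g_i(x),\qquad g_i(x):=x_i(1-x_{i+1}).
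\end{equation}
Here $u_i$ is the rate of edge $i\in\{0,\dots,n\}$, which leads from site $i$ to site $i+1$, and $f_n$ is the protein production rate. In $g_i$ we always use the conventions $x_0=1$ and $x_{n+1}=0$. The RFM entrains: under positive $T$-periodic rates, all solutions approach one $T$-periodic solution~\cite{mst}.

The chain is both a conduit and a store. It can be loaded with up to $n$ ribosomes when movement is cheap, and unloaded when the product is valuable. These two roles conflict. A store is most useful when it swings between empty and full, whereas a rate is almost entirely wasted on an empty or a jammed stretch of the chain. We will show that, to leading order, the conflict can be avoided, and that avoiding it may require fast oscillations.

\subsection{Gain of entrainment with time-varying weights}

Ali Al-Radhawi, Margaliot and Sontag~\cite{ams} posed the maximization of a weighted periodic output, under weighted integral constraints on the rates, as an optimal control problem. With constant weights, they proved that constant rates are optimal for $n=1$, and for $n=2$ with one input. With a time-varying demand, they derived the form of the singular arcs for $n=1$ and computed an example in which periodic rates are better. They proposed that oscillations in occupancy systems indicate a time-varying objective, and asked for an extension of their results to $n$ sites and $n+1$ inputs.

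The case of constant weights is now settled. Following partial results in~\cite{ofir,katz}, Massas and Margaliot~\cite{mm} proved that periodic rates never outperform their averages, for any $n$. Zhou~\cite{zhou} studied when this persists under nonlinear exclusion laws. The best constant allocation is the solution of a convex problem~\cite{poker}. These results do not address time-varying weights, and this is the case that we treat.

Theorem~\ref{th.lp} reduces the weighted problem with unrestricted amplitudes to linear programming. The relative error tends to zero as the output per period grows, uniformly in the length and the heterogeneity of the chain, provided that the logarithms of the weights obey a fixed Lipschitz bound over a cycle. Theorem~\ref{th.bounded} gives the exact effect of an amplitude bound for long chains with slowly varying data. Theorem~\ref{th.burst} determines, for a family of problems with sinusoidal weights and up to constant factors, both the error of the linear program and the number of bursts in nearly optimal controls. Throughout, all $n+1$ rates are independent controls. Unlike in~\cite{ams}, budgets are inequalities and no positive lower bound on the rates is fixed in advance.

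Several of our tools come from earlier work. The upper bound in Theorem~\ref{th.lp} uses a time-dependent version of the dissipation identity of~\cite{mm}. Cumulative counts are standard in traffic theory~\cite{newell}. Exact convex relaxations are known for the cell transmission model~\cite{schmitt}, where they rest on concave demand and supply functions; in the RFM, the flow is not concave in the state, and every rate must be paid for. The construction for Theorem~\ref{th.bounded} is a lamination, as in the calculus of variations~\cite{dacorogna}, and the cube root in Theorem~\ref{th.burst} comes from a competition similar to that in~\cite{muller}.

Section~\ref{s.problem} states the control problem. Section~\ref{s.lp} derives the linear program, Section~\ref{s.bounded} treats bounded rates, and Section~\ref{s.burst} is devoted to bursting. Section~\ref{s.disc} discusses the results and their limitations. The longer proofs are placed in the Appendix.

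\section{The weighted throughput problem}\label{s.problem}

We call a control $u=(u_0,\dots,u_n)$ \emph{admissible} if it is measurable and $T$-periodic, with values in $[\ell,L]^{n+1}$ for some $0<\ell<L<\infty$ that may depend on $u$. It is always taken together with its $T$-periodic solution $x(t)\in(0,1)^n$.

Let $\beta(t)$ be the demand, and let $\alpha_{ki}(t)$ be the price of the rate $u_i$ in terms of resource $k\in\{1,\dots,K\}$. These weights are $T$-periodic. Each $\alpha_{ki}$ is either positive or identically zero, and every edge has at least one positive price. The demand is positive, with $\max\beta=1$. We assume that there is a $\kappa\ge0$ such that every positive weight $a$ satisfies
\begin{equation}\label{kappa}
|\log a(t)-\log a(t')|\le\kappa|t-t'|/T\quad\text{for all }t,t'.
\end{equation}
Nothing is assumed about the dependence on $i$ or $k$.

\begin{problem}\label{p.main}
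Given budgets $B_1,\dots,B_K>0$, find the supremum $V$ of
\[
J(u):=\int_0^T\beta f_n\diff t
\]
over the admissible controls that satisfy
\[
Q_k(u):=\int_0^T\sum_{i=0}^n\alpha_{ki}u_i\diff t\le B_k,\qquad k=1,\dots,K.
\]
\end{problem}

Such controls are called \emph{feasible}. The formulation includes a separate budget for each rate, as in~\cite{ams}, and a single pooled budget, as in~\cite{poker}. We use totals instead of averages, so $J$ counts proteins per period, weighted by demand.

\begin{remark}\label{r.counts}
A trajectory can be described by cumulative counts $N_0,\dots,N_n$, with $\dot N_i=f_i$ and $x_i=N_{i-1}-N_i$. Conversely, suppose that the $N_i$ are Lipschitz and nondecreasing on $[0,T]$, that their differences $x_i$ stay in $(0,1)$, and that $x(T)=x(0)$. Then the bounded rates $u_i=\dot N_i/g_i(x)\ge0$ generate $x$. Adding $\epsilon t$ to every $N_i$ leaves $x$ unchanged, makes $u$ admissible, and changes $J$ and $Q_k$ by $O(\epsilon)$. Hence, in constructions we may let rates vanish, as long as the budget inequalities are strict.
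\end{remark}

\section{Linear programming formulation}\label{s.lp}

\subsection{Effective prices}

We first convert the price of a unit of rate into the price of a unit of flow.

\begin{lemma}\label{l.price}
For every $c\in(0,\infty)^{n+1}$, the equations
\begin{equation}\label{weq}
w_i^3=c_i(w_{i-1}+w_i)(w_i+w_{i+1}),\quad i=0,\dots,n,\qquad w_{-1}=w_{n+1}=0,
\end{equation}
have a unique positive solution $w=W(c)$. Moreover,
\[
\max_i|\log(W_i(c)/W_i(c'))|\le\max_i|\log(c_i/c_i')|.
\]
\end{lemma}

\begin{proof}
The function $\sum_ic_i/g_i(e)$ tends to infinity at the boundary of $(0,1)^n$, so it has a minimizer $e$. Put $w_i:=c_i/g_i(e)$. Stationarity gives $w_{i-1}/(1-e_i)=w_i/e_i$. Thus,
\begin{equation}\label{eeq}
e_i=\frac{w_i}{w_{i-1}+w_i},\qquad c_i=w_ig_i(e),
\end{equation}
which is~\eqref{weq}. Now let $w,w'$ be positive solutions for $c,c'$, and let $i$ maximize $w_i/w_i'$. Then $w_{i\pm1}/w_i\le w'_{i\pm1}/w'_i$. Since $w_i=c_i(1+w_{i-1}/w_i)(1+w_{i+1}/w_i)$, we get $w_i/w_i'\le c_i/c_i'$. Exchanging $w$ and $w'$ completes the estimate, which also gives uniqueness.
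\end{proof}

So $e$ is the cheapest steady occupancy profile, and $w_i$ is the cost of moving one ribosome across edge $i$ in this profile. For multipliers $\mu\in(0,\infty)^K$, let
\[
c_i^\mu(t):=\sum_k\mu_k\alpha_{ki}(t),\qquad w^\mu(t):=W(c^\mu(t)),
\]
and define $e^\mu(t)$ by~\eqref{eeq}. Each $c_i^\mu$ satisfies~\eqref{kappa}, and by Lemma~\ref{l.price} so does each $w_i^\mu$.

A \emph{plan} is a $T$-periodic pair $(\rho,f)$, with $f$ bounded and measurable, such that
\[
\dot\rho_i=f_{i-1}-f_i,\qquad 0\le\rho_i\le1,\qquad f_i\ge0.
\]
It retains conservation and the capacities of the sites, and ignores the kinetics.

\begin{problem}\label{p.lp}
Find the supremum $\Lambda(\mu)$ of $\int_0^T\beta f_n\diff t$ over the plans that satisfy
\[
\int_0^T\sum_{i=0}^nw_i^\mu f_i\diff t\le\mu\cdot B.
\]
\end{problem}

This is a linear program. Put $\Lambda:=\inf_\mu\Lambda(\mu)$. If $K=1$, then $\Lambda=\Lambda(1)$ by homogeneity.

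\begin{theorem}\label{th.lp}
Consider Problem~\ref{p.main} under the assumptions of Section~\ref{s.problem}, with any $n,K\ge1$. Then
\[
V\le\Lambda+\tfrac\kappa2\exp(\kappa/2).
\]
Furthermore, there is a constant $C$, depending only on $\kappa$, such that
\[
V\ge\Lambda-C\Lambda^{2/3}(\log\Lambda)^{1/3}\qquad\text{whenever }\Lambda\ge2.
\]
\end{theorem}

In other words, the chain can use its entire storage capacity while paying for transport as though it always had the cheapest profile.

\begin{example}
Let the weights be constant, with constraints $\int_0^Tu_i\diff t\le T\bar u_i$. Let $e$ and $R$ be the equilibrium and the production rate for the constant rates $\bar u$. Put $w_0=1$, $w_i=w_{i-1}e_i/(1-e_i)$ and $\mu_i=w_ig_i(e)$. Then $w^\mu=w$ and $\mu\cdot B=TR\sum_iw_i$, so $\Lambda(\mu)=TR$. Since $\kappa=0$, we obtain $V\le TR$, which is the inequality of~\cite{mm}.
\end{example}

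\subsection{The upper bound}

Let $d(a,b):=\frac1{ab}+a+b-3$ for $a,b>0$. By the inequality of arithmetic and geometric means, $d\ge0$, with equality only at $a=b=1$.

\begin{lemma}\label{l.diss}
Let $w(t)$ be positive, Lipschitz and $T$-periodic, and define $e(t)$ and $c(t)$ by~\eqref{eeq}. Every admissible control satisfies
\[
\int_0^T\sum_ic_iu_i\diff t\ \ge\ \int_0^T\sum_iw_if_i\diff t+\mathcal D-\frac12\sum_i\int_0^T|\dot w_i|\diff t,
\]
where $\displaystyle\mathcal D:=\int_0^T\sum_iw_if_i\,d\Big(\frac{x_i}{e_i},\frac{1-x_{i+1}}{1-e_{i+1}}\Big)\diff t\ge0$.
\end{lemma}

\begin{proof}
Denote the two arguments of $d$ by $a_i,b_i$, so that $a_0=b_n=1$. Then
\[
c_iu_i=\frac{w_if_i}{a_ib_i}=w_if_i\big[1+d(a_i,b_i)+(1-a_i)+(1-b_i)\big].
\]
By~\eqref{eeq}, $w_{i-1}(1-b_{i-1})=-w_i(1-a_i)=w_{i-1}x_i-w_i(1-x_i)$ for $1\le i\le n$. Hence the last two terms, summed over the edges, equal $\sum_{i=1}^n[w_{i-1}x_i-w_i(1-x_i)]\dot x_i$. The integral of this expression is
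\[
-\frac12\sum_{i=1}^n\int_0^T\big[\dot w_{i-1}x_i^2+\dot w_i(1-x_i)^2\big]\diff t\ \ge\ -\sum_{i=0}^n\int_0^T(\dot w_i)_+\diff t.
\]
By periodicity, $\int(\dot w_i)_+=\frac12\int|\dot w_i|$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th.lp}]
Fix $\mu$ and a feasible control. Write $w=w^\mu$, $A=\frac\kappa2\exp(\kappa/2)$ and $M=\int_0^Tf_i\diff t$, which does not depend on $i$. Since $J\le M$, we may assume that $M>A$. By~\eqref{kappa} and periodicity, $\frac12\int|\dot w_i|\le A\min w_i\le(A/M)\int w_if_i$. Lemma~\ref{l.diss} gives
\[
\mu\cdot B\ge(1-A/M)\int_0^T\sum_iw_if_i\diff t.
\]
So the plan $(1-A/M)(x,f)$ is feasible in Problem~\ref{p.lp}, and $\Lambda(\mu)\ge(1-A/M)J\ge J-A$.
\end{proof}

\subsection{Realizing a plan by sweeps}

The lower bound rests on the next result. It says that a transfer of any size can be performed at the cost that corresponds to any chosen profile $e$. The overhead per edge depends neither on $n$ nor on the size of the transfer.

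\begin{lemma}[Sweep]\label{l.sweep}
Let $\xi,\xi',e\in(0,1)^n$ and $F\in[0,\infty)^{n+1}$ satisfy $\xi_i'-\xi_i=F_{i-1}-F_i$. Suppose that $\xi'\in[\delta,1-\delta]^n$, with $0<\delta\le1/4$, and that $\xi'_{i+1}-\xi'_i\le1/2$ for $1\le i<n$. Then, on any time interval, there are bounded nonnegative rates that steer~\eqref{rfm} from $\xi$ to $\xi'$ within $(0,1)^n$, with
\[
\int f_i\diff t=F_i,\qquad\int u_i\diff t\le\frac{F_i+4\log(1/\delta)}{g_i(e)},\qquad i=0,\dots,n.
\]
\end{lemma}

\begin{proof}
Choose $N^-,E\in\R^{n+1}$ with $N^-_{i-1}-N^-_i=\xi_i$ and $E_{i-1}-E_i=e_i$. Put $N^+:=N^-+F$ and
\[
N_i(s):=\min\{N_i^+,\max\{N_i^-,E_i+s\}\}.
\]
This path moves from $N^-$ to $N^+$ over a bounded interval of $s$. We use $s$ as time, since a linear change of time preserves the integrals in the statement. Maxima and minima are monotone and commute with adding a constant. Therefore $x_i=N_{i-1}-N_i$ lies between the smallest and the largest of $\xi_i,\xi_i',e_i$.

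Edge $i$ is active when $z:=N_i^+-E_i-s\in(0,F_i)$. At such times $N_i=E_i+s$ and $f_i=1$. Since $N_{i\pm1}\ge\min\{N^+_{i\pm1},E_{i\pm1}+s\}$, we have
\[
x_i\ge e_i\min\{\xi_i'+z,1\},\qquad1-x_{i+1}\ge(1-e_{i+1})\min\{1-\xi'_{i+1}+z,1\}.
\]
With the boundary conventions, this also holds for $i=0,n$. Both $\xi_i'$ and $1-\xi'_{i+1}$ are at least $\delta$, and one of them is at least $1/4$. Thus $g_i(e)u_i=g_i(e)/g_i(x)$ is at most $4/(\delta+z)$ for $z<1-\delta$, and at most $1$ otherwise. Integrating in $z$ completes the proof.
\end{proof}

During a sweep, ribosomes move in platoons with profile $e$, and the rates are switched off elsewhere. The lower bound in Theorem~\ref{th.lp} is proved in the Appendix by concatenating about $(\Lambda/\log\Lambda)^{1/3}$ sweeps.

\section{Long chains with bounded rates}\label{s.bounded}

Sweeps may require large rates. We now fix an upper bound $L>0$ and take $T=n$, so that the period is comparable to the transit time. Any period proportional to $n$ reduces to this case by rescaling time.

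Let $\alpha(y,s)>0$, $\beta(s)\ge0$ and $q(y)>0$ be continuous for $y\in[0,1]$ and $s\in\R$, and $1$-periodic in $s$. Condition~\eqref{kappa} is not needed here. Let $v_n$ be the supremum of $\frac1n\int_0^n\beta(t/n)f_n\diff t$ over the admissible controls with
\begin{equation}\label{bdd}
u_i\le L,\qquad\frac1n\int_0^n\alpha(i/n,t/n)u_i(t)\diff t\le q(i/n),\qquad i=0,\dots,n.
\end{equation}
For $\rho\in[0,1]$ and $U\in[0,L]$, put $\sigma:=\min\{\rho,1-\rho\}$ and
\begin{equation}\label{Phi}
\Phi(\rho,U):=\min_{0\le r\le1/2}\big[r^2U+(1-2r)L\sigma\big]=
\begin{cases}U/4,&U\le2L\sigma,\\ L\sigma(1-L\sigma/U),&U>2L\sigma.\end{cases}
\end{equation}
This function is concave, so the following problem is convex.

\begin{problem}\label{p.limit}
Find the supremum $v$ of $\int_0^1\beta(s)\partial_sH(1,s)\diff s$. Here $H:[0,1]\times\R\to\R$ is Lipschitz, with $H(y,s+1)-H(y,s)$ constant, and $U(y,s)\in[0,L]$ is measurable and $1$-periodic in $s$. With $\rho:=-\partial_yH$ and $j:=\partial_sH$, it is required almost everywhere that
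\[
0\le\rho\le1,\qquad0\le j\le\Phi(\rho,U),\qquad\int_0^1\alpha(y,s)U(y,s)\diff s\le q(y).
\]
\end{problem}

\begin{theorem}\label{th.bounded}
Under the assumptions of this section, $\lim_{n\to\infty}v_n=v$.
\end{theorem}

\noindent The Appendix contains the proof.

\begin{remark}
A formal continuum limit of~\eqref{rfm} gives $j=U\rho(1-\rho)$. The function $\Phi$ is strictly larger whenever $0<U<L$ and $0<\sigma<1/2$. The difference is produced by green waves: ribosomes, or vacancies, are gathered into platoons of density $\min\{L\sigma/U,1/2\}$, and the rates are applied only to the platoons.
\end{remark}

\section{Bursting under sinusoidal weights}\label{s.burst}

Both constructions use oscillations that are much faster than the weights. We now show that this can be unavoidable. Return to Problem~\ref{p.main}, with $K=1$, $T=2\pi$, and the positive functions
\[
\alpha(t)=\bar\alpha-\hat\alpha\cos t,\qquad\beta(t)=\bar\beta+\hat\beta\cos(t+\varphi),\qquad\hat\alpha,\hat\beta>0,\quad\sin\varphi\ne0.
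\]
Choose the unit of price so that $\max(\beta/\alpha)=1$. The budget constraint is
\begin{equation}\label{pooled}
\int_0^{2\pi}\frac{\alpha(t)}{4(n+1)}\Big(2u_0+\sum_{i=1}^{n-1}u_i+2u_n\Big)\diff t\le B:=qn,
\end{equation}
where $q>\max\alpha$ is fixed. Doubling the two end prices removes boundary layers: \eqref{eeq} holds with $w_i=\alpha/(n+1)$ and $e_1=\dots=e_n=1/2$.

Let $y_i:=1-i/(n+1)$ be the relative distance of site $i$ from the exit. The profit from filling a site at distance $y$ at the cheapest time, and emptying it at the best time, is
\[
h(y):=\max_t\big[\beta(t)-y\alpha(t)\big]-(1-y)\alpha(0).
\]

Let $\mathcal C:=\{i\le n:y_i\le1/4\}$ be the last quarter of the chain. Put $z_i:=x_i$ if $\sin\varphi>0$, and $z_i:=1-x_i$ if $\sin\varphi<0$. For $0<\zeta<1/4$, a \emph{$\zeta$-burst} of site $i$ is a time interval on which $z_i$ passes from $1/4$ to $\zeta$, staying strictly between these values in the interior. Let $P_\zeta(u)$ be the number of $\zeta$-bursts per period, averaged over $i\in\mathcal C$.

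\begin{theorem}\label{th.burst}
In this setting, let $\gamma_n:=n^{1/3}(\log n)^{2/3}$. There are $c,C,\epsilon_0,n_0>0$, depending only on $\alpha,\beta,q$, such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] $\Lambda=B+\sum_{i=1}^nh(y_i)$, and $c\gamma_n\le\Lambda-V\le C\gamma_n$.
\item[(b)] Every feasible control with $J(u)\ge V-\gamma_n$ satisfies
\[
c\,(n/\log n)^{1/3}\le P_{n^{-1/2}}(u)\le C\,(n/\log n)^{1/3}.
\]
\item[(c)] If $\gamma_n/n\le\epsilon\le\epsilon_0$, then every feasible control with $J(u)\ge V-\epsilon n$ satisfies $P_{1/8}(u)\ge c\,\epsilon^{-1/2}$.
\end{enumerate}
\end{theorem}

The proof is deferred to the Appendix. Since $V$ is of order $n$, part~(c) shows that controls with a bounded number of bursts lose a fixed fraction of the optimal output.

The mechanism is as follows. Each site has its own best time to be emptied, so the linear program releases the stored ribosomes gradually. They must then cross a part of the chain that should otherwise be empty (or full, if $\sin\varphi<0$). This is affordable only in batches. With $m$ batches, the loss from imperfect timing is of order $n/m^2$, and the cost of forming and clearing the platoons is of order $m\log n$.

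\section{Discussion}\label{s.disc}

With constant weights, the RFM has no gain of entrainment~\cite{mm}. We have determined the optimal output for time-varying weights, to leading order, in two regimes: arbitrary chains with unrestricted amplitudes, and long, slowly varying chains with bounded rates. In the first regime, the nonlinear kinetics enter the answer only through the algebraic equations~\eqref{weq}.

Theorem~\ref{th.burst} supports the proposal of~\cite{ams} that oscillations indicate a time-varying objective, and also qualifies it. The frequency of the oscillations need not be the frequency of the objective. Pulsatile responses to steady or slowly changing conditions are seen in many genetic circuits~\cite{levine}. We do not claim that they arise from the present mechanism, which assumes independent control of every rate.

Several questions remain open. The best exponent in the error term of Theorem~\ref{th.lp} lies between $1/3$ and $2/3$. We have not treated bounded rates in strongly heterogeneous chains, or elongation rates that are fixed or tied together by shared tRNA species.

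\section*{Appendix: Additional Proofs}

\subsection*{A.1\quad Proof of the lower bound in Theorem~\ref{th.lp}}

We will use a spatial averaging that prepares a plan for Lemma~\ref{l.sweep}. With $\rho_{n+1}:=0$ and $f_{n+1}:=f_n$, put
\begin{equation}\label{avg}
\tilde\rho_i:=(\rho_i+\rho_{i+1})/2,\qquad\tilde f_i:=(f_i+f_{i+1})/2.
\end{equation}
This is again a plan. It satisfies $\tilde f_n=f_n$ and $\tilde\rho_{i+1}-\tilde\rho_i\le1/2$, and $|\int_I(\tilde f_i-f_i)|\le1/2$ for every interval $I$.

In this subsection, constants depend only on $\kappa$. Since $V\ge0$, we may assume that $\Lambda$ is large. Put
\[
m:=\lceil(\Lambda/\log\Lambda)^{1/3}\rceil,\qquad D:=m\log(2m),\qquad\text{so that }Dm/\Lambda\le C/m.
\]

\subsubsection*{Mixing plans to meet all the budgets}

For each $\mu$, choose a plan $(\rho^\mu,f^\mu)$ that is feasible in Problem~\ref{p.lp} and has value at least $\Lambda-1$. Define
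\[
\pi_{ki}^\mu(t):=\frac{\alpha_{ki}(t)}{g_i(e^\mu(t))},\qquad r_k^\mu:=\int_0^T\sum_i\pi^\mu_{ki}f_i^\mu\diff t.
\]
By~\eqref{eeq}, $\mu\cdot r^\mu=\int\sum_iw_i^\mu f_i^\mu\le\mu\cdot B$.

Some finite convex combination of the vectors $r^\mu$ is componentwise smaller than $(1+1/m)B$. Otherwise, separation gives a nonzero $\nu\ge0$ with $\nu\cdot r^\mu\ge(1+1/m)\nu\cdot B$ for all $\mu$. For positive $\mu\ge\nu$, however, $\nu\cdot r^\mu\le\mu\cdot B$, and letting $\mu\to\nu$ is a contradiction. We write $\E$ for the average over $\mu$ with the coefficients of this combination.

Since $g_i(e^\mu)=c_i^\mu/w_i^\mu$, every nonzero $\pi_{ki}^\mu$ satisfies~\eqref{kappa} with $3\kappa$ in place of $\kappa$. Also, $\int_0^Tf_i^\mu\ge\Lambda-1$ for every $i$. Hence,
\begin{equation}\label{unit}
\sum_i\max_t\pi_{ki}^\mu(t)\le Cr_k^\mu/\Lambda.
\end{equation}

\subsubsection*{One sweep in each time interval}

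Let $t_l:=lT/m$, and let $\theta\in(0,1-1/m]$ be chosen later. We prescribe the states
\[
x_i(t_l):=\theta\,\E\tilde\rho_i^\mu(t_l)+\frac1{2m}.
\]
They satisfy $x(T)=x(0)$, and the conditions on $\xi'$ in Lemma~\ref{l.sweep} with $\delta=1/(2m)$. Fix $I=[t_{l-1},t_l]$, write $e^\mu$ for $e^\mu(t_l)$, and put
\[
F_i^\mu:=D+\theta\int_I\tilde f_i^\mu\diff t,\qquad F_i:=\E F_i^\mu.
\]
Then $x_i(t_l)-x_i(t_{l-1})=F_{i-1}-F_i$ and $|F^\mu_{i-1}-F^\mu_i|\le1$. Also, $D\le F_i^\mu\le2D+\theta\int_If_i^\mu$.

We next merge the profiles $e^\mu$ into a single profile. Let
\[
a_i:=\E[F_i^\mu e_i^\mu]/F_i,\qquad b_i:=\E[F_i^\mu(1-e^\mu_{i+1})]/F_i,
\]
so that $a_0=b_n=1$. Convexity of $1/(ab)$ gives $F_i/(a_ib_i)\le\E[F_i^\mu/g_i(e^\mu)]$. For $1\le i\le n$,
\[
(a_i+b_{i-1})\min\{F_{i-1},F_i\}\le\E\max\{F^\mu_{i-1},F^\mu_i\}\le\min\{F_{i-1},F_i\}+1.
\]
Thus $a_i+b_{i-1}\le1+1/D$, and the profile $e_i:=a_i/(a_i+b_{i-1})$ satisfies $g_i(e)\ge a_ib_i(1+1/D)^{-2}$. Apply Lemma~\ref{l.sweep} on $I$ with this profile. Since $4\log(2m)\le4F_i/m$, we obtain
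\begin{equation}\label{slab}
\int_Iu_i\diff t\le(1+C/m)\,\E\big[F_i^\mu/g_i(e^\mu)\big].
\end{equation}

\subsubsection*{Budgets and output}

On $I$, the functions $\beta$, $\alpha_{ki}$ and $\pi^\mu_{ki}$ vary by a factor of at most $1+C/m$. Multiply~\eqref{slab} by $\max_I\alpha_{ki}$ and sum over $i$ and the $m$ intervals. By~\eqref{unit},
\[
Q_k\le(1+C/m)\big(\theta+CDm/\Lambda\big)\E r_k^\mu\le(\theta+C_1/m)B_k,
\]
where $C_1$ does not depend on $\theta$. For $\theta:=1-(C_1+1)/m$, all the budget inequalities are strict. Since $\tilde f_n^\mu=f_n^\mu$, the output satisfies
\[
J\ge(1+C/m)^{-1}\theta(\Lambda-1)\ge\Lambda-C\Lambda/m.
\]
Remark~\ref{r.counts} completes the proof.\hfill$\blacksquare$

\subsection*{A.2\quad Proof of Theorem~\ref{th.bounded}}

\subsubsection*{The upper bound}

Take controls satisfying~\eqref{bdd} whose values tend to $\limsup v_n$ along a subsequence. Normalize $N_0(0)=0$, put $H_n(i/n,s):=N_i(ns)/n$, and interpolate linearly in $y$. These functions are uniformly Lipschitz. Along a further subsequence they converge locally uniformly to some $H$, with $H(y,s+1)-H(y,s)$ constant. The derivatives $\partial_sH_n(1,\cdot)$ converge weakly$^*$, so the values of the controls converge to the value of $H$.

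Regard $x_i(ns)$, $f_i(ns)$ and $u_i(ns)$ as functions of $(y,s)$ that are constant for $(i-1)/n<y\le i/n$. Shifting the index by one does not affect weak$^*$ limits of bounded sequences. We may therefore assume that these functions converge weakly$^*$ to $\rho=-\partial_yH$, $j=\partial_sH$ and some $U$. The pointwise bounds pass to the limit, and so do the budgets, by uniform continuity of $\alpha$ and $q$. It remains to show that $j\le\Phi(\rho,U)$.

Fix $r\in[0,1/2]$. Put $\psi_i:=f_i\log(1-x_{i+1})$ and $\eta(x):=x+(1-x)\log(1-x)$. Note that $|\psi_i|\le L$ and that $\eta$ is bounded. We have $r^2+(1-2r)x-x(1-x)=(x-r)^2\ge0$, and $a\ge1+\log a$ for $a>0$. Hence, for $1\le i\le n$,
\begin{align*}
r^2u_i+(1-2r)Lx_i&\ge u_ix_i(1-x_i)=f_i\,\frac{1-x_i}{1-x_{i+1}}\\
&\ge f_i+f_i\log(1-x_i)-\psi_i\\
&=f_i+(\psi_{i-1}-\psi_i)+\frac{\mathrm d}{\mathrm dt}\eta(x_i),
\end{align*}
where the last step uses $f_i=f_{i-1}-\dot x_i$. Test this against a smooth nonnegative function of $(y,s)$ with compact support. After summation and integration by parts, the last two terms contribute $O(1/n)$. Thus $j\le r^2U+(1-2r)L\rho$ almost everywhere.

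The substitution $x_i\mapsto1-x_{n+1-i}$, $u_i\mapsto u_{n-i}$ preserves~\eqref{rfm}, and gives the same inequality with $1-\rho$ in place of $\rho$. Taking all rational $r$ proves that $\limsup v_n\le v$.

\subsubsection*{Reduction to a smooth, strictly feasible pair}

Let $(H,U)$ be feasible in Problem~\ref{p.limit}. For a small constant $U_0>0$, the pair $(-y/2+sU_0/8,\,U_0)$ satisfies all the inequalities, including $0<U<L$, with a uniform margin. Mixing in an arbitrarily small multiple of it gives $(H,U)$ such a margin as well.

Now mollify at a small scale $\epsilon$, and stretch $[2\epsilon,1-2\epsilon]$ affinely onto $[0,1]$. A margin survives, because $\Phi$ is concave and $\Phi,\alpha,q$ are uniformly continuous. The objective converges as $\epsilon\to0$, because the boundary values converge uniformly with bounded derivatives. We may thus assume that $(H,U)$ is smooth and that all the inequalities are strict.

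\subsubsection*{Construction of green waves}

Let $\vartheta:=\max\{U/L,2\sigma\}\in(0,1]$, which will be the fraction of time spent in a platoon. By~\eqref{Phi}, $\Phi=Ur(1-r)$ with $r=\sigma/\vartheta\le1/2$. Consequently,
\[
R:=\frac{j}{\sigma(1-\sigma/\vartheta)}<\frac U\vartheta\le L.
\]
Note that $\vartheta=1$ where $\rho=1/2$. Replace $\vartheta$ by a uniformly close smooth function, periodic in $s$, with values in $(0,1]$ and equal to $1$ near the set $\{\rho=1/2\}$. Redefine $R$ accordingly. For a small $\omega>0$ we still have
\begin{equation}\label{strict}
\sigma/\vartheta\le2/3,\qquad R<L,\qquad(\vartheta+\omega)R<U.
\end{equation}

Let $\chi\ge0$ be smooth and $1$-periodic, with mean one and support in $[0,\omega]+\mathbb Z$. Put
\[
k(z,\vartheta):=\frac1\vartheta\int_0^\vartheta\chi(z-z')\diff z',\qquad\phi(z,\vartheta):=\int_0^z(k(z',\vartheta)-1)\diff z'.
\]
Then $0\le k\le1/\vartheta$, and $k$ vanishes outside $[0,\vartheta+\omega]+\mathbb Z$. Also, $\phi$ is $1$-periodic in $z$, and $\phi(\cdot,1)=0$. Let $G:=H$ where $\rho\le1/2$, and $G:=H+y$ elsewhere. Define
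\[
\hat H:=(1-\delta)\big[H+\epsilon\phi(G/\epsilon,\vartheta)\big]-\delta y/2+\delta^2s,
\]
where $\delta,\epsilon>0$ and $(H(y,s+1)-H(y,s))/\epsilon$ is an integer. The function $\hat H$ is smooth, since $\phi$ vanishes near the discontinuities of $G$, and its increment over a period is constant.

Fix a small $\delta$ and let $\epsilon\to0$. With $k$ evaluated at $(G/\epsilon,\vartheta)$, the flow of $\hat H$ is $\hat\jmath=(1-\delta)kj+\delta^2+O(\epsilon)$. Its density $\hat\rho$ (where $\rho\le1/2$), or $1-\hat\rho$ (elsewhere), equals $(1-\delta)k\sigma+\delta/2+O(\epsilon)$. Hence $\hat\jmath>0$, $0<\hat\rho<1$, and
\[
\hat U:=\frac{\hat\jmath}{\hat\rho(1-\hat\rho)}\le R\,\mathbf 1_{\{k>0\}}+C\delta+o(1)
\]
uniformly, with $C$ independent of $\delta$ and $\epsilon$.

For fixed $y$, consider an $s$-interval of length $\sqrt\epsilon$. The fraction of it on which $k>0$ is at most $\vartheta+\omega+o(1)$, uniformly. This is trivial if the interval meets $\{\rho=1/2\}$. Otherwise it holds because $\partial_sG=j$ is smooth and bounded away from zero. By~\eqref{strict}, if first $\delta$ and then $\epsilon$ are small, we get $\hat U<L$ and $\int_0^1\alpha\hat U\diff s<q(y)$ for every $y$. Moreover, $\hat H(1,\cdot)$ is uniformly close to $H(1,\cdot)$ on $[0,1]$ and has a bounded derivative, so the value of $\hat H$ is as close as we wish to that of $H$.

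Finally, fix $\hat H$ and put $N_i(t):=n\hat H(i/n,t/n)$. By Remark~\ref{r.counts}, this defines an admissible control. It has the same value as $\hat H$, and $u_i(t)\le\hat U(i/n,t/n)+O(1/n)$ for $0\le i\le n$. So~\eqref{bdd} holds for large $n$, and $\liminf v_n\ge v$.\hfill$\blacksquare$

\subsection*{A.3\quad Proof of Theorem~\ref{th.burst}}

Constants now depend only on $\alpha,\beta,q$, and $n$ is large. Put $Z(y):=\hat\beta\exp(\mathrm i\varphi)+y\hat\alpha$ and $\tau(y):=-\arg Z(y)$. Then
\[
S(y,t):=\beta(t)-y\alpha(t)=\bar\beta-y\bar\alpha+|Z(y)|\cos(t-\tau(y)).
\]
The set $\tau([0,1])$ is a compact subinterval of $(-\pi,0)$ or of $(0,\pi)$, and $\tau'=\hat\alpha\hat\beta\sin\varphi/|Z|^2$ does not vanish. By normalization, $\beta\le\alpha$, with equality at $\tau(1)$. Hence,
\begin{equation}\label{order}
S(y,0)\le(1-y)\alpha(0)<(1-y)\alpha(\tau(1))=S(y,\tau(1)),\qquad0\le y<1.
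\end{equation}

\subsubsection*{The value of the linear program}

For $0\le i\le n+1$, let $p_i(t):=\max\{S(y_i,t),(1-y_i)\alpha(0)\}$. Then $p_0=0$, $p_{n+1}\ge\beta$ and $p_{i+1}-p_i\le w_i$. Every plan therefore satisfies $\beta f_n-\sum_iw_if_i\le-\sum_{i=1}^np_i\dot\rho_i$. Each $p_i$ is a truncated sinusoid, and~\eqref{order} gives $\int(\dot p_i)_+=h(y_i)$. Integrating by parts, we obtain
\begin{equation}\label{dual}
\int_0^{2\pi}\Big(\beta f_n-\sum_iw_if_i\Big)\diff t\le\sum_{i=1}^nh(y_i)-\int_0^{2\pi}\mathcal E(t)\diff t,
\end{equation}
where $\mathcal E:=\sum_{i=1}^n[(\dot p_i)_+(1-\rho_i)+(\dot p_i)_-\rho_i]\ge0$. Thus $\Lambda\le B+\sum_ih(y_i)$.

Conversely, fill every site from the entrance at time $0$, and empty site $i$ through the exit at time $\tau(y_i)$ modulo $2\pi$. These instantaneous transfers are limits of plans. They cost at most $n\max\alpha<B$, and their output exceeds their cost by $\sum_ih(y_i)$. Spend the remaining budget on a flow through the whole chain at time $\tau(1)$, when output equals cost. This proves the formula for $\Lambda$.

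\subsubsection*{A control with few batches}

In this schedule, round each time $\tau(y_i)$ to a uniform grid of $m$ points in $\tau([0,1])$. Since $\partial_tS(y,\tau(y))=0$, output minus cost decreases by $O(n/m^2)$. There are now at most $m+1$ transfers that fill or empty sites, each moving at most $n$ units across any edge.

Apply the averaging~\eqref{avg}, multiply the transfers by $1-2/n$, and replace the states between transfers by $(1-2/n)\tilde\rho+1/n$. This changes the output and the cost of each transfer by $O(1)$. Perform each transfer on a sufficiently short time interval, using Lemma~\ref{l.sweep} with $e_i=1/2$ and $\delta=1/n$. Each sweep adds $O(\log n)$ to the cost.

Take $m=\lceil(n/\log n)^{1/3}\rceil$. The cost so far is at most $n\max\alpha+o(n)$. We add one sweep at time $\tau(1)$, with all $F_i$ equal and chosen so that the bound on the total cost is $B-1$. By Remark~\ref{r.counts},
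\begin{equation}\label{gapup}
\Lambda-V\le C(n/m^2+m\log n)\le C\gamma_n.
\end{equation}

\subsubsection*{Every burst has a cost}

Fix a feasible control, and put $\Gamma:=\Lambda-J(u)+2\hat\alpha+1$. Lemma~\ref{l.diss}, together with~\eqref{dual} for the plan $(x,f)$, gives
\begin{equation}\label{loss}
\mathcal D+\int_0^{2\pi}\mathcal E\diff t\le\Gamma-1.
\end{equation}
In particular, $\Gamma\ge1$.

The function $a\,d(a,b)=1/b+a^2+ab-3a$ is continuous and positive on $[0,1/2]\times(0,2]$, and tends to infinity as $b\to0$. Hence $d(a,b)=d(b,a)\ge c/a$ for $a\le1/2$ and $b\le2$. Let $\hat f_i:=f_i$ if $\sin\varphi>0$, and $\hat f_i:=f_{i-1}$ otherwise. In both cases $\hat f_i\ge-\dot z_i$, and
\begin{equation}\label{dlow}
\Gamma\ge\mathcal D\ge\frac cn\sum_{i\in\mathcal C}\int_{\{z_i\le1/4\}}\frac{\hat f_i}{z_i}\diff t.
\end{equation}
Each $\zeta$-burst contributes at least $\log(1/(4\zeta))$ to the corresponding integral. Therefore,
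\begin{equation}\label{few}
P_\zeta(u)\log\frac1{4\zeta}\le C\,\Gamma.
\end{equation}

\subsubsection*{A small loss requires many bursts}

\begin{lemma}\label{l.many}
There are $c_0,C_0>0$ such that, if $\Gamma\le c_0n$ and $C_0\Gamma/n\le\zeta\le1/8$, then $P_\zeta(u)\ge c\sqrt{n/\Gamma}$.
\end{lemma}

\begin{proof}
For a small fixed $\eta\le1/8$, let
\[
I:=\tau([\tfrac12-\eta,\tfrac12+\eta]),\qquad\mathcal W:=\{i\le n:y_i\le\tfrac12+\eta\},\qquad Y:=\tau^{-1}.
\]
We claim that $S(y,t)>(1-y)\alpha(0)$ for $t\in I$ and $0\le y\le\frac12+\eta$. If $y\le Y(t)$, then $t$ lies between $\tau(y)$ and $\tau(1)$. So $S(y,t)\ge S(y,\tau(1))$, and~\eqref{order} applies. The remaining points are within $O(\eta)$ of $(\frac12,\tau(\frac12))$, and the claim follows by continuity.

Thus, for $i\in\mathcal W$ and $t\in I$, we have $\dot p_i=-|Z(y_i)|\sin(t-\tau(y_i))$. With $\chi_i(t):=\mathbf 1_{\{t<\tau(y_i)\}}$, this yields
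\[
\mathcal E(t)\ge c\sum_{i\in\mathcal W}|y_i-Y(t)|\,|x_i(t)-\chi_i(t)|.
\]
For $i\in\mathcal C$ and $t\in I$, note that $|x_i-\chi_i|=z_i$ and $|y_i-Y(t)|\ge1/8$.

Call $t\in I$ \emph{good} if $\mathcal E(t)\le2\Gamma/|I|$. By~\eqref{loss}, the good times have measure at least $|I|/2$. At every good time,
\begin{equation}\label{good}
\sum_{i\in\mathcal C}z_i\le C_1\Gamma,\qquad\sum_{i\in\mathcal W}|x_i-\chi_i|\le C_1\sqrt{n\Gamma}.
\end{equation}
For the second inequality, we treated separately the $O(\sqrt{n\Gamma})$ sites with $|y_i-Y(t)|\le\sqrt{\Gamma/n}$.

Let $\Delta:=C_2\sqrt{\Gamma/n}$, and choose a maximal $\Delta$-separated set of good times $t_0<\dots<t_m$. Between $t_{l-1}$ and $t_l$, at least $cn\Delta-1$ of the functions $\chi_i$ switch from $1$ to $0$. The corresponding sites lie in $\mathcal W$, upstream of $\mathcal C$, and no $\chi_i$ switches back. Fix $i\in\mathcal C$, and apply conservation of mass to the sites of $\mathcal W$ upstream of the edge that carries $\hat f_i$. The flow into these sites is nonnegative, so~\eqref{good} gives
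\begin{equation}\label{flux}
\int_{t_{l-1}}^{t_l}\hat f_i\diff t\ge cn\Delta-1-2C_1\sqrt{n\Gamma}\ge\sqrt{n\Gamma},
\end{equation}
once $C_2$ is fixed large enough. By maximality, $2\Delta(m+1)\ge|I|/2$. Hence $m\ge c\sqrt{n/\Gamma}$ if $c_0$ is small.

Consider the $m|\mathcal C|\ge cn\sqrt{n/\Gamma}$ pairs $(i,l)$ with $i\in\mathcal C$ and $1\le l\le m$. By~\eqref{good}, at most a quarter of them have $z_i(t_l)>\zeta$, if $C_0$ is large. By~\eqref{dlow} and~\eqref{flux}, at most $C\sqrt{n\Gamma}$ of them have $z_i<1/4$ throughout $[t_{l-1},t_l]$. This is a fraction of at most $C\Gamma/n$, which is below $1/4$ if $c_0$ is small. For each remaining pair, site $i$ has a $\zeta$-burst within $[t_{l-1},t_l]$. Thus $P_\zeta(u)\ge m/2$.
\end{proof}

We can now finish the proof. If $\Gamma\le\sqrt n$, then Lemma~\ref{l.many} and~\eqref{few}, with $\zeta=C_0n^{-1/2}$, give $\Gamma\ge c\sqrt{n/\Gamma}\log n$, that is, $\Gamma\ge c\gamma_n$. The same bound is trivial if $\Gamma>\sqrt n$. It holds for every feasible control, so together with~\eqref{gapup} it proves~(a).

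Under the hypothesis of~(b), we have $\Gamma\le C\gamma_n$ by~\eqref{gapup}. Lemma~\ref{l.many} and~\eqref{few}, with $\zeta=n^{-1/2}$, give
\[
c\sqrt{n/\gamma_n}\le P_{n^{-1/2}}(u)\le C\gamma_n/\log n,
\]
and $\sqrt{n/\gamma_n}=\gamma_n/\log n=(n/\log n)^{1/3}$. Under the hypothesis of~(c), we have $\Gamma\le C\epsilon n$, and Lemma~\ref{l.many} applies with $\zeta=1/8$ if $\epsilon_0$ is small.\hfill$\blacksquare$

\end{document}
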